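# Irreducibility Among Prediction Problems: On Automata and Polytopes over the Reals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that examples and concepts may be recoded in any way we please. Can one prediction problem then be reduced to another whose concepts are computationally weaker? We study this question for the prediction-preserving reductions of Pitt and Warmuth, in the version of their model in which a real number has unit length. For formulas, DFAs, NFAs, CFGs and circuits that read the outcomes of linear tests, a reduction exists if and only if the corresponding nonuniform complexity classes are contained one in the other. In particular, formula prediction and DFA prediction are equivalent exactly when $\mathcal{LOG}\subseteq\mathcal{NC}^1/\mathrm{poly}$. With no assumption, we show that DNF prediction is not equivalent to formula prediction, and that convex polytope membership is not prediction-complete for polynomial time. These results follow from an exact formula: if a boolean function $h$ is applied to $n$ comparisons $x_i>y_i$ over a sufficiently large range, then the sign-rank of the resulting matrix equals the number of leaves in a smallest decision tree for $h$.

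## 1 Introduction

A *prediction-preserving reduction* consists of a map on examples and a map on concepts that together preserve labels and increase lengths at most polynomially. Pitt and Warmuth [22] introduced these reductions in order to classify prediction problems by the complexity of evaluating their concepts. They proved that DFAs, NFAs, CFGs and circuits are prediction-complete for $\mathcal{LOG}$, $\mathcal{NLOG}$, $\mathcal{LOGCFL}$ and $\mathcal P$. Thus an inclusion between these complexity classes yields a reduction.

The converse is not evident. Each map may perform a hard computation on its own argument, and the map on concepts need not even be computable. Prediction problems might therefore be equivalent although their complexity classes differ. Pitt and Warmuth asked whether DNF prediction is equivalent to formula prediction, and whether formula prediction is equivalent to DFA prediction. They also proved that predicting which subcubes meet a hidden polytope is complete for $\mathcal P$, and left open the status of predicting which points lie in it.

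We settle the reducibility questions among these problems in the continuous setting proposed in Section 6 of their paper, where a real number counts as one unit of length. A formula or automaton examines a real vector through linear tests. A convex polytope is the case in which all tests must succeed. We prove the following.

- Among formulas, DFAs, NFAs, CFGs and circuits, reducibility coincides with inclusion of the nonuniform complexity classes (Theorem 14).
- Formulas do not reduce to DNF, and the constant depths form a strict hierarchy (Corollary 18).
- Polytope intersection does not reduce to polytope membership (Corollary 20).
- Intersection of affine subspaces, which can be evaluated in polynomial time, does not reduce to any boolean combination of linear tests, however many tests are used (Theorem 21).

The main step is to determine what a single halfspace can compute after an arbitrary recoding. On comparisons between numbers, a homogeneous halfspace in dimension $d$ has exactly the power of a decision tree with $d$ leaves (Theorem 5).

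Our lower bounds assume nothing about the two maps, not even measurability. They do require that the dimension and the number of tests be independent of the precision of the numbers. We do not resolve the corresponding questions when length is counted in bits. Section 7 discusses the difference.

## 2 Background

Under cryptographic or average-case assumptions, formulas and DFAs [18], polytopes [19], and DNF [8] are all unpredictable. Such results do not say which of these problems reduce to which. Long and Warmuth [20] proved completeness for $\mathcal P$ for polytopes specified by their vertices rather than their facets.

Most unconditional results against reductions take a single halfspace as the target. The relevant quantity is then the sign-rank. Exponential lower bounds on it for explicit matrices come from the method of Forster [12] and its refinements, such as [24]. Bun and Juvekar [4] recently obtained such a bound for intersections of two halfspaces. They note that no general theorem lifting threshold degree to sign-rank is known. Theorem 5 is a lifting theorem of a different kind: it is exact and holds for every boolean function, but it uses comparisons over an unbounded range, and the measure it lifts is decision tree size. Chornomaz, Moran and Waknine [7] study reductions to halfspaces and to convex optimization by topological methods.

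Cao, Qi and Wang [6] recently proved that inner product modulo two is outside the communication polynomial hierarchy. It follows that formulas do not reduce to DNF over a finite alphabet. That result does not cover linear tests. Indeed, inner product is itself a small polytope in the quadratic monomials, given by $(x\cdot y-v)^2\ge1$ for all even $v$ between $0$ and $n$. We know of no earlier result that excludes a reduction, with unrestricted maps, from a polynomial time problem to polytopes with polynomially many facets.

Several of our tools are old. Ramsey's theorem is used to make a computation depend only on the order of its inputs in [21], and to rule out reductions between communication problems in [10]. Lemma 8 is the usual construction of indiscernibles [9]. The appearance of widely separated magnitudes in homogeneous sequences is studied in [3,23]. Lemma 12 is a relative of the lexicographic Ramsey theorem [11], and the fact about edge colorings used after it goes back to Gallai [13]. The encoding of Hamming distance by matrix rank in Section 6 follows Göös, Harms, Imbach and Sokolov [14].

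## 3 Definitions

We write the boolean values as $1$ (true) and $-1$ (false), and $[M]=\{1,\dots,M\}$.

**Definition 1** *A* word *is a finite vector of reals, and its length is its number of coordinates. A* representation *is a string over a fixed finite alphabet together with finitely many reals, each letter and each real having length one. A* real prediction problem *is a set $R$ of representations, each $r\in R$ denoting a set $c(r)$ of words.*

**Definition 2** *$R\trianglelefteq R'$ iff there are maps $f,g$ and polynomials $t,q$ such that, whenever $r\in R$ has length at most $s$ and $w$ has length at most $m$,*

(1) *$w\in c(r)$ iff $f(w,s,m)\in c(g(r,m))$;*

(2) *$f(w,s,m)$ is computed in $t(s,m)$ steps by a unit cost machine over the reals* [2];

(3) *$g(r,m)\in R'$ has length at most $q(s,m)$.*

Our negative results use only one consequence of (2), namely that $f(w,s,m)$ has length at most $t(s,m)$. Let $\mathcal R_{\mathcal P}^{\mathrm{real}}$ be the set of real prediction problems for which such a machine decides $w\in c(r)$ in polynomial time. A problem is *prediction-hard* for this set if every member reduces to it.

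A *linear test* is a condition $a\cdot w>b$ or $a\cdot w\ge b$, where missing coordinates are read as zero. The negation of a linear test is again a linear test.

**Definition 3** *Let $R$ be a prediction problem on boolean strings. The real problem $R^{\mathrm{lin}}$ has representations $(r,\ell_1,\dots,\ell_K)$, where $r\in R$ and the $\ell_j$ are linear tests. A word $w$ is in the concept iff the string of outcomes $\ell_1(w)\cdots\ell_K(w)$ is in $c(r)$.*

We apply this to DNF and to the problems $R_{BF}$, $R_{DFA}$, $R_{NFA}$, $R_{CFG}$ and $R_{CIRC}$ of [22]. We also consider three geometric problems. The first two are the real versions of problems in [22].

- $R_{CONVEX}$: a representation is a system of linear inequalities, and the concept is its set of solutions. This has the form $R^{\mathrm{lin}}$, with $R$ the conjunctions of all letters.
- $R_{POLYTOPE}$: a representation is a system of linear inequalities defining a polytope in the unit cube. A word describes an axis-parallel box, and is positive iff the box meets the polytope.
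- $R_{FLAT}$: representations and words are systems of linear equations. A word is positive iff the two systems have a common solution.

**Definition 4** *The* pattern *of a pair $x,y\in\mathbb Q^n$ is $\mathrm{sgn}(x-y)\in\{-1,0,1\}^n$. A pattern is* strict *if it has no zero. The* order type *of a tuple of points is the list of the patterns of its pairs. The vector $\mathrm{cmp}(x,y)\in\{-1,1\}^n$ has $i$th coordinate $1$ iff $x_i>y_i$.*

The *sign-rank* of a $\pm1$ matrix is the least rank of a real matrix with no zero entries and with those signs. Take any finite set of words of length at most $m$ and any finite set of linear tests. Their matrix of outcomes has sign-rank at most $m+1$, since a slight change in each threshold $b$ makes every $a\cdot w-b$ nonzero without changing an outcome.

## 4 Halfspaces and Decision Trees

**Theorem 5** *Let $h:\{-1,1\}^n\to\{-1,1\}$. For all sufficiently large $M$, the sign-rank of the matrix $h(\mathrm{cmp}(x,y))$, $x,y\in[M]^n$, equals the least number of leaves in a decision tree for $h$.*

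We prove the lower bound in a form that also accounts for ties. A pattern *agrees* with a leaf if it has the prescribed value, $1$ or $-1$, at every coordinate queried on the path to that leaf. Its other coordinates are arbitrary and may be zero.

**Theorem 6** *Let $h:\{-1,0,1\}^n\to\{-1,1\}$. Suppose that for every $M$ the matrix $h(\mathrm{sgn}(x-y))$, $x,y\in[M]^n$, has sign-rank at most $d$. Then there is a decision tree on $\{-1,1\}^n$ with at most $d$ leaves such that, for each leaf, $h$ is constant on the patterns that agree with it.*

The plan is to pass to a limiting matrix of rank at most $d$. On the pairs of each strict pattern, this matrix is nearly of rank one. There are at most $d$ essentially different rank one terms, and a single comparison decides which of any two is larger. We begin with the limit.

**Lemma 7** *For all $n,k,c,B$ there is an $M$ with the following property. For every coloring of the $k$-tuples of points of $[M]^n$ with $c$ colors, there are $I_1,\dots,I_n\subseteq[M]$ of size $B$ such that the color of a $k$-tuple from $I_1\times\cdots\times I_n$ depends only on its order type.*

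**Proof:** The product Ramsey theorem [15, Section 5.1] states the following. Fix a number of colors, and let $M$ be large. For any coloring of the tuples $(S_1,\dots,S_n)$ of $k$-subsets of $[M]$, there are sets $I'_i$ of size $B+k$ such that all tuples with $S_i\subseteq I'_i$ have the same color.

Color $(S_1,\dots,S_n)$ by the restriction of the given coloring to $S_1\times\cdots\times S_n$, identified with $[k]^n$ in increasing order. Obtain $I_i$ by deleting the $k$ largest elements of $I'_i$. A $k$-tuple from the remaining grid uses at most $k$ values in coordinate $i$. Complete these to a $k$-set $S_i$ using deleted elements. The position of the tuple in $[k]^n$ is then determined by its order type, and hence so is its color. □

**Lemma 8** *Under the hypothesis of Theorem 6, there are an ordered field $F$ and a matrix $L:\mathbb Q^n\times\mathbb Q^n\to F$ such that*

(a) *$L$ has rank at most $d$;*

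(b) *$L(x,y)$ is nonzero and has sign $h(\mathrm{sgn}(x-y))$;*

(c) *for every integer polynomial $P$ in the $k^2$ entries $L(x^j,x^l)$, the sign of $P$ depends only on the order type of $(x^1,\dots,x^k)$.*

**Proof:** Take a constant symbol for each entry. Conditions (a)–(c) form a set of first order sentences about ordered fields, with (a) expressed by the vanishing of minors. By the compactness theorem it suffices to satisfy each finite subset.

A finite subset mentions finitely many polynomials, and only points of $J^n$ for some finite $J\subset\mathbb Q$. By repeating points, we may assume that all the polynomials concern $k$-tuples. Take a real matrix of rank at most $d$ on $[M]^n$ with the required signs, and color each $k$-tuple by the signs of these polynomials. Apply Lemma 7 with $B=|J|$, and identify $J$ with each $I_i$ in increasing order. This satisfies the finite subset over $\mathbb R$. □

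An element of $F$ is *bounded* if its absolute value is less than some integer. A bounded $a$ has a *standard part* $\mathrm{st}(a)=\sup\{p\in\mathbb Q:p<a\}$, and $\mathrm{st}$ is a ring homomorphism from the bounded elements to $\mathbb R$. For unbounded $a$ we put $\mathrm{st}(a)=\pm\infty$. Write $a\approx b$ if $\mathrm{st}(a/b)=1$, and $a\ll b$ if $\mathrm{st}(a/b)=0$. We use two facts repeatedly.

- By (c), the standard part of a quotient of products of entries depends only on the order type of the points involved.
- If the rows and columns of a submatrix of $L$ are rescaled so that all entries are bounded, then the real matrix of standard parts has rank at most $d$. This is because vanishing minors have vanishing standard parts.

Call a point of $\mathbb Q^n$ *inner* if all its coordinates lie strictly between $-1$ and $1$. A strict pattern $z$ is itself a point of $\mathbb Q^n$. For inner $x,y$ define

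$$T_z(x,y)=\frac{L(x,-z)\,L(z,y)}{L(z,-z)}.$$

This is a function of $x$ times a function of $y$. All three pairs on the right have pattern $z$, so $T_z$ has sign $h(z)$ everywhere.

**Lemma 9** *If an inner pair $x,y$ has strict pattern $z$, then $L(x,y)\approx T_z(x,y)$.*

**Proof:** Write $p\succ p'$ if $\mathrm{sgn}(p-p')=z$. For a chain $x\succ x'\succ y\succ y'$ in $\mathbb Q^n$, let

$$\alpha(x,x';y,y')=\frac{L(x,y)\,L(x',y')}{L(x,y')\,L(x',y)}>0 .$$

All such chains have the same order type, so $a=\mathrm{st}(\alpha)$ is a constant. For a longer chain $x\succ x'\succ x''\succ y\succ y'$ we have

$$\alpha(x,x'';y,y')=\alpha(x,x';y,y')\,\alpha(x',x'';y,y').$$

Hence $a\in\{0,1,\infty\}$.

Choose $x^1\succ\cdots\succ x^{d+1}\succ y^1\succ\cdots\succ y^{d+1}$, and expand $\det[L(x^j,y^l)]$ as a sum over permutations. Undoing an inversion multiplies the absolute value of a term by a value of $\alpha$. If $a=\infty$, every other term is therefore $\ll$ the term of the identity. If $a=0$, every other term is $\ll$ the term of the order-reversing permutation. In either case the determinant is nonzero, contrary to (a). So $a=1$.

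The lemma follows by applying this to the chain $z\succ x\succ y\succ -z$. □

For strict patterns, write $z\sim z'$ if $T_z(x,y)\approx T_{z'}(x,y)$ for all inner $x,y$. This is an equivalence relation, and $h$ is constant on each class.

**Lemma 10** *If $z\not\sim z'$, then $T_{z'}(x,y)\ll T_z(x,y)$ at every inner pair of pattern $z$.*

**Proof:** Let $\rho=T_z/T_{z'}$. Its standard part has one value $\gamma$ on all inner pairs of pattern $z$. We assume that $\gamma$ is finite and show $z\sim z'$.

Let $N=d+2$, and define inner points $x^j,y^l$ for $j,l\in[N]$ as follows. Where $z_i=z'_i$, put $x^j_i=z_i/2$ and $y^l_i=0$. Elsewhere put

$$x^j_i=z_i\,\frac{2j+1}{2N+2},\qquad y^l_i=z_i\,\frac{2l}{2N+2}.$$

The pair $x^j,y^l$ has pattern $z$ if $j\ge l$, and pattern $z'$ if $j<l$. On these points $L/T_{z'}$ is a rescaling of the rows and columns of $L$. By Lemma 9, its standard part is $\gamma$ on and below the diagonal and $1$ above it. Subtracting the all-ones matrix leaves a triangular matrix of order $d+2$ and rank at most $d+1$, with diagonal entries $\gamma-1$. Thus $\gamma=1$.

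Now let $x,y$ be any inner points. Choose inner points $x'$ near $z$ and $y'$ near $-z$, so that $(x,y')$, $(x',y)$ and $(x',y')$ all have pattern $z$. Since $\rho$ has rank one,

$$\rho(x,y)=\frac{\rho(x,y')\,\rho(x',y)}{\rho(x',y')}\approx1 .\qquad\square$$

**Lemma 11** *There are at most $d$ classes.*

**Proof:** Let $z^1,\dots,z^k$ be pairwise inequivalent, and let $y^l=-z^l/2$. By the definition of $T_z$, the matrix $[T_{z^j}(0,y^l)]$ is obtained from $[L(z^j,y^l)]$ by rescaling rows. Divide each column by its diagonal entry. The pair $0,y^l$ has pattern $z^l$, so by Lemma 10 the standard part of the result is the identity matrix. Hence $k\le d$. □

**Lemma 12** *If $z\not\sim z'$, then there is a coordinate $i$ such that, at every inner pair of strict pattern $s$, we have $T_{z'}\ll T_z$ if $s_i=z_i$, and $T_z\ll T_{z'}$ otherwise.*

**Proof:** Let $\rho=|T_z/T_{z'}|$. All points in this proof are inner. For a strict pattern $s$, define

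- $D(s)=\mathrm{st}\,\rho(x,y)$, where $x,y$ has pattern $s$;
- $E(s)=\mathrm{st}\big(\rho(x,y)/\rho(x',y)\big)$, where $x,x'$ has pattern $s$.

The last quotient does not depend on $y$, so both are well defined in $[0,\infty]$. By Lemma 10, $D(z)=\infty$ and $D(z')=0$.

Say that $u$ is *between* the strict patterns $s$ and $t$ if $u_i\in\{s_i,t_i\}$ for all $i$. In that case we can choose $x,x',y$, one coordinate at a time, so that $(x,x')$, $(x',y)$ and $(x,y)$ have patterns $s$, $t$ and $u$. Therefore

(i) if $E(s)\ge1$ and $D(t)=\infty$, then $D(u)=\infty$;

(ii) if $E(s)\le1$ and $D(t)=0$, then $D(u)=0$.

Take $u=s$, with $t=z$ in (i) and $t=z'$ in (ii). It follows that for every $s$, either $E(s)>1$ and $D(s)=\infty$, or $E(s)<1$ and $D(s)=0$. Now (i) and (ii) say that if $D(s)=D(t)$, then $D$ has that same value at every pattern between $s$ and $t$.

Since $D$ is not constant, there are $s,s'$ that differ in just one coordinate $i$ and have $D(s)=\infty$ and $D(s')=0$. If $t_i=s_i$, then $s$ is between $s'$ and $t$, which forces $D(t)=\infty$. Likewise $t_i=s'_i$ forces $D(t)=0$. Finally $s_i=z_i$, because $D(z)=\infty$. □

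**Proof of Theorem 6:** Form the complete graph on the classes, and color each edge with the coordinate given by Lemma 12 for representatives of its ends. This coloring has two properties.

First, if two classes are joined by an edge of color $i$, then coordinate $i$ is constant on each of them, with opposite values. Indeed, by Lemma 10, at any strict pattern the term of that pattern's own class dominates the term of every other class.

Second, no triangle has three different colors. Otherwise we could set those three coordinates so that the three terms are ordered cyclically by $\ll$.

The second property implies that on any set of at least two classes, the edges of some one color form a connected spanning subgraph. This is clear for two classes. For more, remove a vertex $v$, and by induction let $i$ be such a color for the rest. If some edge at $v$ has color $i$, we are done. If not, then for every edge $ab$ of color $i$ the edges $va$ and $vb$ have the same color. By connectivity all edges at $v$ have the same color, and they form a spanning star.

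We now build the tree. If the current subcube meets only one class, make it a leaf. Otherwise query a coordinate whose color spans the classes that meet the subcube. By the first property, each of these classes lies entirely on one side of the query, and both sides occur. So the tree has exactly one leaf for each class. By Lemma 11 it has at most $d$ leaves.

It remains to treat a pattern $s$ that has zeros and agrees with a leaf. Let $z^+$ and $z^-$ be obtained by replacing all zeros with $1$ and with $-1$, respectively. Both reach that leaf, so $z^+\sim z^-$. Let $N=d+2$ and $j,l\in[N]$. Where $s_i\neq0$, put $x^j_i=s_i/2$ and $y^l_i=0$. Elsewhere put $x^j_i=j/(N+1)$ and $y^l_i=l/(N+1)$. The pair $x^j,y^l$ has pattern $z^+$, $s$ or $z^-$ according as $j>l$, $j=l$ or $j<l$.

On these points the matrix with entries $L/T_{z^+}-1$ has rank at most $d+1$. By Lemma 9, its off-diagonal entries have standard part $0$. If $h(s)\ne h(z^+)$, its diagonal entries are less than $-1$. Dividing each row by its diagonal entry and taking standard parts would then give the identity matrix of order $d+2$, which is impossible. Hence $h(s)=h(z^+)$. □

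**Proof of Theorem 5:** We first show by induction that a tree with $d$ leaves gives sign-rank at most $d$, for every $M$. A single leaf gives a constant matrix. If the root queries coordinate $i$, and $L_+$ and $L_-$ are matrices for the two subtrees, take

$$\theta^{\,x_i-y_i-1/2}\,L_+(x,y)+\theta^{-(x_i-y_i-1/2)}\,L_-(x,y).$$

Its rank is at most the sum of the two ranks. For large $\theta$ it has the sign of $L_+$ when $x_i>y_i$, and the sign of $L_-$ otherwise.

The sign-rank is thus bounded and nondecreasing in $M$, so it is eventually equal to some $d$. Extend $h$ to all patterns by reading $0$ as $-1$. Theorem 6 gives a decision tree for $h$ with at most $d$ leaves. □

The following consequence for ties is needed in Section 6.

**Corollary 13** *For every $k$ there is a $B$ with the following property. If $h:\{-1,0,1\}^k\to\{-1,1\}$ takes one value on all strict patterns, and the other value on all patterns with exactly one zero, then the matrix $h(\mathrm{sgn}(a-b))$, $a,b\in[B]^k$, has sign-rank at least $2^k$.*

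**Proof:** There are finitely many such $h$. So if the claim fails, one of them has sign-rank at most $2^k-1$ for every $B$. The tree of Theorem 6 then has a leaf whose path omits some coordinate. A strict pattern and a pattern with exactly one zero both agree with this leaf, a contradiction. □

Göös, Harms, Imbach and Sokolov [14] proved that the relation "the bit strings $x$ and $y$ have Hamming distance $k$" has sign-rank $2^{O(k)}$, whatever the length of the strings. Corollary 13 shows that this is optimal up to the constant in the exponent. Encode each letter of $[B]$ by its indicator vector. Two strings in $[B]^j$ are then at distance $2j$ iff their pattern is strict. Adding one bit that always differs when $k$ is odd, we get the lower bound $2^{\lfloor k/2\rfloor}$ for sufficiently long strings.

## 5 Automata and Formulas

Associate with $R_{BF}$, $R_{DFA}$, $R_{NFA}$, $R_{CFG}$ and $R_{CIRC}$ the classes $\mathcal{NC}^1$, $\mathcal{LOG}$, $\mathcal{NLOG}$, $\mathcal{LOGCFL}$ and $\mathcal P$, respectively.

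**Theorem 14** *Let $R$ and $R'$ be any two of these five problems, with associated classes $\mathcal L$ and $\mathcal L'$. Then $R^{\mathrm{lin}}\trianglelefteq R'^{\,\mathrm{lin}}$ iff $\mathcal L\subseteq\mathcal L'/\mathrm{poly}$.*

The proof uses an invariant of real prediction problems.

**Definition 15** *A real prediction problem* expresses *a boolean function $h$ of $n$ variables* in size $s$ *iff for every $M$ there are words $w_x$ and representations $r_y$, for $x,y\in[M]^n$, all of length at most $s$, such that $w_x\in c(r_y)$ iff $h(\mathrm{cmp}(x,y))=1$.*

**Lemma 16** *If $R\trianglelefteq R'$, then there is a polynomial $p$ such that every function expressed by $R$ in size $s$ is expressed by $R'$ in size $p(s)$.*

**Proof:** Use the words $f(w_x,s,s)$ and the representations $g(r_y,s)$. □

**Lemma 17** *Let $R$ be any prediction problem on boolean strings. Suppose that $R^{\mathrm{lin}}$ expresses $h$ in size $s$, using words of length at most $m$ and at most $K$ tests per representation. Then there are $r\in R$ of length at most $s$, and decision trees $\tau_1,\dots,\tau_{K'}$ with $K'\le K$ and at most $m+1$ leaves each, such that for all $z\in\{-1,1\}^n$,*

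$$h(z)=1\quad\text{iff}\quad\tau_1(z)\cdots\tau_{K'}(z)\in c(r).$$

**Proof:** Color the pair $(x,y)$ with two items: the member of $R$ that occurs in $r_y$, and the string of outcomes of the tests of $r_y$ on $w_x$. The number of colors does not depend on $M$. By Lemma 7, for every $B$ we obtain a grid of side $B$ on which the color is a function of the pattern. There are finitely many functions from patterns to colors. One of them therefore occurs for arbitrarily large $B$, and hence for all $B$. Fix it.

The pairs $(y,y)$ all have the same pattern. So on these grids the member $r$ of $R$ and the number $K'$ of tests do not depend on $y$. The outcome of the $j$th test is $h_j(\mathrm{sgn}(x-y))$ for a fixed function $h_j$. For every $B$, this matrix of outcomes has sign-rank at most $m+1$. By Theorem 6, a tree $\tau_j$ with at most $m+1$ leaves computes $h_j$ on strict patterns.

Every strict pattern $z$ occurs in a grid of side two, and for such a pair $\mathrm{cmp}(x,y)=z$. The stated equivalence follows. □

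**Proof of Theorem 14:** An *$R$-program* is a representation $r\in R$ together with a string of literals and constants. It accepts an assignment iff the resulting boolean string is in $c(r)$. We use two known facts about each of the five problems $R$ and its class $\mathcal L$.

(A) The evaluation problem $\{(r,u):u\in c(r)\}$ is in $\mathcal L$.

(B) Every language in $\mathcal L/\mathrm{poly}$ has $R$-programs of polynomial size.

For formulas, (A) is due to Buss [5], and (B) is the unfolding of a circuit of logarithmic depth. For the other four problems, both facts come from the completeness proofs in [22, Theorems 12, 16, 19 and Corollaries 17, 18]. On inputs of a fixed length, the word transformations in those proofs only copy letters and write constants. Advice can be supplied as further constants.

Suppose $\mathcal L\subseteq\mathcal L'/\mathrm{poly}$. By (A) for $R$ and (B) for $R'$, the evaluation problem of $R$ has $R'$-programs of polynomial size. Given $(r,\ell_1,\dots,\ell_K)$, take the program for the appropriate input length and fix the inputs that encode $r$. Replace each remaining literal by the corresponding test or its negation, and each constant by a trivial test. This defines $g$, and $f$ is the identity.

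Conversely, suppose $R^{\mathrm{lin}}\trianglelefteq R'^{\,\mathrm{lin}}$. Let $h_n$ be the restriction to length $n$ of a language in $\mathcal L$. In the program given by (B), replace the $i$th variable by the test $w_i>y_i$, and take $w_x=x$. This shows that $R^{\mathrm{lin}}$ expresses $h_n$ in polynomial size. By Lemma 16, so does $R'^{\,\mathrm{lin}}$. By Lemma 17, $h_n$ is computed by applying a member of $R'$ of polynomial length to the outputs of polynomially many decision trees of polynomial size. This is a nonuniform $\mathcal{AC}^0$ many-one reduction to the evaluation problem of $R'$. The class $\mathcal L'/\mathrm{poly}$ is closed under such reductions, so by (A) it contains the language. □

Where circuit lower bounds are known, we obtain separations with no assumption. Let $R_e$ be the prediction problem for depth $e$ circuits of unbounded AND and OR gates, with negations at the inputs.

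**Corollary 18** *For every $e\ge1$, neither $R_{BF}^{\mathrm{lin}}$ nor $R_{e+1}^{\mathrm{lin}}$ reduces to $R_e^{\mathrm{lin}}$. In particular, $R_{BF}^{\mathrm{lin}}$ does not reduce to $R_{DNF}^{\mathrm{lin}}$.*

**Proof:** By Håstad [16], there are functions $h_n$ with polynomial size formulas of depth $e+2$ but no polynomial size circuits of depth $e+1$. Clearly $R_{BF}^{\mathrm{lin}}$ expresses them in polynomial size. So does $R_{e+1}^{\mathrm{lin}}$: each bottom gate is a decision tree with at most $n+1$ leaves, so by the proof of Theorem 5 it can be made a linear test on its own block of $n+1$ coordinates.

If either problem reduced to $R_e^{\mathrm{lin}}$, Lemmas 16 and 17 would give depth $e$ circuits over decision trees for $h_n$, all of polynomial size. Write each tree or negated tree as a DNF where it feeds an OR gate, and as a CNF where it feeds an AND gate. Merging gates gives depth $e+1$ and polynomial size, a contradiction. □

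## 6 Polytopes and Flats

For polytopes the invariant of Definition 15 is, up to a polynomial, the size of a smallest CNF.

**Theorem 19** *If $R_{CONVEX}$ expresses $h$ with at most $K$ inequalities in dimension $m$, then $h$ has a CNF with at most $K(m+1)$ clauses. Conversely, a CNF with $K$ clauses in $n$ variables is expressed with $K$ inequalities in dimension $2n$.*

**Proof:** By Lemma 17, $h$ is a conjunction of at most $K$ trees with at most $m+1$ leaves each. Write one clause for each rejecting leaf.

For the converse, let $\theta=9n^2$, and let $w_x$ list the numbers $\theta^{x_i}$ and $\theta^{-x_i}$. Give the $i$th variable the value $\theta^{x_i-y_i-1/2}$, and give its negation the reciprocal value. Both are linear in $w_x$. A true literal has value at least $3n$, and a false literal has value at most $1/(3n)$. So a clause holds iff the values of its distinct literals sum to at least $1$. □

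**Corollary 20** *$R_{POLYTOPE}$ does not reduce to $R_{CONVEX}$, nor to $R_e^{\mathrm{lin}}$ for any $e$. More precisely, let $n$ be odd. If the instances of $R_{POLYTOPE}$ with $2n$ variables and $5n+1$ inequalities are recoded as membership in polytopes with at most $K$ inequalities in dimension $m$, then*

$$K(m+1)\ \ge\ \binom{n}{(n-1)/2}.$$

**Proof:** We show that these instances express majority. Use variables $\xi_i,p_i$ for $i\in[n]$, and let $\theta=2n$. The box $w_x$ is given by $0\le\xi_i\le\theta^{x_i-M}$ and $0\le p_i\le1$. The polytope $r_y$ is the part of the unit cube where

$$p_i\le\theta^{M-y_i-1}\,\xi_i\quad(i\in[n]),\qquad\sum_i p_i\ge\frac{n+1}2 .$$

Apart from the last inequality, the largest value allowed for $p_i$ is $\min(1,\theta^{x_i-y_i-1})$. This is $1$ if $x_i>y_i$, and at most $1/(2n)$ otherwise. So the box meets the polytope iff $x_i>y_i$ for a majority of the coordinates.

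A CNF for majority must reject every assignment with exactly $(n-1)/2$ true variables. No clause can reject two of these, since it would also reject their coordinatewise OR, which has a true majority. Theorem 19 now gives the bound.

The claim about $R_e^{\mathrm{lin}}$ follows as in Corollary 18, because majority has no polynomial size circuits of constant depth [16]. □

For $R_{FLAT}$ there is a stronger conclusion, in which the number of tests plays no part.

**Theorem 21** *Let $m+1<2^k$, and let $K$ be arbitrary. The instances of $R_{FLAT}$ with $2k$ equations per system in $4k$ unknowns cannot be recoded so that words become vectors in $\mathbb R^m$ and concepts become boolean functions of $K$ linear tests. Consequently no problem of the form $R^{\mathrm{lin}}$ is prediction-hard for $\mathcal R_{\mathcal P}^{\mathrm{real}}$. In particular, $R_{CONVEX}$ is not.*

**Proof:** Let $B$ be given by Corollary 13. By Ramsey's theorem, choose $N$ so large that the following holds. Whenever the subsets of $[N]$ of size at most $2k$ are colored with $2^K$ colors, there is a set of $kB$ elements within which the color depends only on the size of the subset.

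Let $v_i=(1,i,\dots,i^{2k-1})^{\mathsf T}$ for $0\le i\le N$. Any $2k$ of these vectors are independent. For $x\in[M]^N$ let $A(x)=\sum_{i=1}^N x_iv_iv_i^{\mathsf T}$. With unknowns $\xi,\eta\in\mathbb R^{2k}$, let the word $w_x$ be the system $\eta=A(x)\xi$, and let the representation $r_y$ be the system $\eta=A(y)\xi+v_0$. Their lengths are $O(k^2)$, whatever $N$ and $M$ are.

The two systems have a common solution iff $v_0$ is in the column space of $A(x)-A(y)$. If $x$ and $y$ differ exactly on a set $S$ with $|S|\le2k$, this column space is the span of $\{v_i:i\in S\}$. So the word is positive if $|S|=2k$, and negative if $|S|=2k-1$.

Suppose that a recoding exists. Color $(x,y)$ with the boolean function used for $r_y$ and the $K$ outcomes of its tests on the recoding of $w_x$. For large $M$, Lemma 7 gives a grid of side three on which the color depends only on the pattern. Rename the three values in each coordinate $-1,0,1$, in increasing order. As in Lemma 17, the boolean function is the same for all $y$ in the grid.

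Next color each $S\subseteq[N]$ of size at most $2k$ with the $K$ outcomes for the pattern that is $1$ on $S$ and $0$ elsewhere. Take $kB$ coordinates within which this color depends only on $|S|$, and index them by $[k]\times[B]$. The sizes $2k$ and $2k-1$ have different labels. So for some $j$, the $j$th test has different outcomes for these two sizes.

For $a,b\in[B]^k$, let $x^a$ be $1$ at the $k$ coordinates $(i,a_i)$, and let $y^b$ be $-1$ at the $k$ coordinates $(i,b_i)$. Let both be $0$ elsewhere. The pattern of $x^a,y^b$ is $1$ on a set of size

$$2k-|\{i:a_i=b_i\}|$$

and $0$ elsewhere. The outcome of the $j$th test on this pair is therefore a function of the number of zeros in $\mathrm{sgn}(a-b)$, and it differs between no zero and one zero. By Corollary 13, this matrix of outcomes has sign-rank at least $2^k$. But its sign-rank is at most $m+1$, a contradiction.

Finally, $R_{FLAT}\in\mathcal R_{\mathcal P}^{\mathrm{real}}$ by Gaussian elimination. A reduction to any $R^{\mathrm{lin}}$ would give, for every $k$, a recoding with $m$ and $K$ polynomial in $k$. This is impossible for large $k$. □

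## 7 Relaxations of Definitions

All the hard instances above have rational entries, and each proof considers one finite range $[M]$ at a time. The lower bounds therefore hold even if a different pair of maps is chosen for each precision, provided that the lengths of the images do not grow with the precision. They also hold when linear tests are replaced by polynomial tests of fixed degree, since the monomials can be added as coordinates.

Lemma 17 and Theorem 21 place no condition on how the outcomes of the tests are combined. They thus apply to truth-table reductions, which produce polynomially many words and concepts and combine the resulting labels. One concatenates the words and absorbs the combining rule into $R$.

Two other relaxations are not covered. The first allows the dimension to depend on the precision. This can help a great deal: on $[M]^n$, the majority of $n$ comparisons is a halfspace in the $nM$ features "$x_i>j$". There is also a known obstacle to strong bounds of this kind. Every function in $\mathcal{ACC}^0$ is determined by the value of an integer polynomial $p$ of polylogarithmic degree and quasipolynomial range [1]. Each rejected value $v$ is excluded by the inequality $(p-v)^2\ge1$, which is linear in the monomials. So an exponential lower bound for recoding $R_{CIRC}$ as polytope membership, with length counted in bits, would imply $\mathcal P\not\subseteq\mathcal{ACC}^0$.

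The second relaxation allows the reduction to err, or to depend on the distribution of the examples. Our proofs use correctness on every pair, and say nothing about such reductions.

## 8 Conclusion

Over the reals, the correspondence between prediction problems and complexity classes found by Pitt and Warmuth holds in both directions. On comparisons, arbitrary recoding gives a linear test the power of a small decision tree and no more. As a result, formula prediction is equivalent to DFA prediction iff $\mathcal{LOG}\subseteq\mathcal{NC}^1/\mathrm{poly}$, and DFA prediction is equivalent to circuit prediction iff $\mathcal P\subseteq\mathcal{LOG}/\mathrm{poly}$. DNF prediction lies strictly below formula prediction, and polytope membership is not prediction-complete.

Several problems remain. How large must $M$ be in Theorem 5? The compactness argument gives no explicit bound. Does Theorem 14 hold for randomized reductions, or over a finite alphabet? Finally, Theorem 21 shows that more tests cannot make up for too small a dimension. The opposite question, raised in [17] and again in [4], is whether a large enough dimension can always make up for fewer tests: do intersections of two halfspaces in a fixed dimension have bounded sign-rank?
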